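# A Rotation Identity and Its Application to the Minimax Bound of Quantum Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the minimax lower bound of Mayer and Yun for Quantum State Tomography: with $n$ observables and $r$ shots each, the squared Frobenius risk in dimension $q$ is at least of order $q^2/(nr)$ for large samples. We draw the eigenbasis of a fixed state at random and note that rotating two basis vectors changes no expectation. Differentiating this statement and applying the Cauchy–Schwarz inequality yields the bound $q^2/(q^3+18nr)$ for every design, dimension and sample size. The proof needs no packing, information divergence, localized prior or positivity check. It also lowers the required sample size from order $q^4$ to order $q^3$.

**MSC2020 subject classifications:** Primary 81P50; secondary 62C20.

**Keywords and phrases:** Quantum state tomography, Minimax lower bound, Haar measure, Fisher information.

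## 1. Introduction

A quantum device is tested by estimating the state it prepares, and each measurement uses up one copy of that state. The cost of Quantum State Tomography (QST) is therefore a statistical quantity. An estimator bounds this cost from above, and a minimax lower bound shows whether any other estimator could do better.

Mayer and Yun [11] study QST for a general design of $n$ observables in dimension $q$, each measured $r$ times. Their central optimality result [11, Theorem 4.16] states that, for every complete design and sufficiently large $r$, the worst-case mean-square error of any estimator is at least $Cq^2/(nr)$. This is the theorem we reprove.

Existing proofs of such bounds begin by building an auxiliary object: a large set of well-separated states [3, 6, 10, 11], or a prior confined to a small region [2, 5, 9, 12]. The object must have the right scale and must consist of valid states. It is then usually passed to a general inequality, such as that of Fano or van Trees.

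This paper replaces that construction by a symmetry. Take the state that is uniform on a random subspace, and rotate a vector of the subspace towards a vector orthogonal to it. Expectations do not change, so their derivatives vanish. For one off-diagonal entry of the estimator, this gives the **Rotation Identity**, an exact linear constraint on the error of every estimator, biased or not. It has three consequences:

1. **Elementary Proof:** The theorem of [11] follows from the product rule, additivity of variance and the Cauchy–Schwarz inequality. The only outside fact we use is that the orthogonal group has an invariant probability measure.

2. **Finite-Sample Bound:** The risk is at least $q^2/(q^3+18nr)$, over both scalar fields, for all $q\ge2$, and with no condition on the design or on $r$.

3. **General Measurements:** The same computation covers low-rank states, degenerate observables and adaptively chosen measurements.

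Section 2 fixes the model and reviews earlier proofs. Section 3 presents the Rotation Identity, and Section 4 applies it to the minimax risk. All proofs are in Appendix A, where Section A.1 is the entire proof of the main theorem.

## 2. Preliminaries

### 2.1. Notations

Throughout, $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $q\ge2$. We write $\|\cdot\|_2$ for the Frobenius norm and $\mathbb F^{q\times q}_{sa}$ for the self-adjoint matrices, a real Hilbert space of dimension at least $q^2/2$. The set of non-negative definite (n.n.d.) matrices of unit trace is denoted by $\mathbb S_q$. The real orthogonal group is $O(q)$, and $\mathrm dU$ is its Haar probability measure.

### 2.2. Quantum Measurements

We work in the model of [11]. A **design** consists of $n$ observables with spectral decompositions
$$
O_i=\sum_{k=1}^{q_i}\lambda_{ik}\Pi_{ik},\qquad \sum_{k=1}^{q_i}\Pi_{ik}=I_q,\qquad m_{ik}:=\operatorname{Tr}[\Pi_{ik}],
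$$
where $\lambda_{i1},\dots,\lambda_{iq_i}$ are distinct. Each observable is measured on $r$ copies of an unknown state $\rho\in\mathbb S_q$, and we record an outcome by its index $k$. The data $Y=(Y_{ij})_{i\le n,\,j\le r}$ are independent and follow the **Born rule**
$$
\mathbb P(Y_{ij}=k\mid\rho)=\operatorname{Tr}[\rho\,\Pi_{ik}].
$$
An estimator is any function $\hat\rho=\hat\rho(Y)$ with values in $\mathbb F^{q\times q}$. By Jensen's inequality, extra randomization cannot reduce its error. The **minimax risk** is
$$
\mathcal R:=\inf_{\hat\rho}\ \sup_{\rho\in\mathbb S_q}\ \mathbb E\big[\|\hat\rho-\rho\|_2^2\,\big|\,\rho\big].
$$

The sample-size condition of [11] involves the unnormalized **Gram superoperator** on $\mathbb F^{q\times q}_{sa}$,
$$
\mathfrak D^*\mathfrak D\,[A]=\sum_{i=1}^n\sum_{k=1}^{q_i}\frac{\operatorname{Tr}[A\,\Pi_{ik}]}{m_{ik}}\,\Pi_{ik}. \tag{1}
$$
The design is **complete** if the $\Pi_{ik}$ span $\mathbb F^{q\times q}_{sa}$, or equivalently if (1) is invertible.

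### 2.3. Related Work

The proof in [11] uses Fano's method. It diagonalizes (1), places a hypercube weighted by the eigenvalues around $I_q/q$, and extracts a packing by the Varshamov–Gilbert lemma. It then bounds the mutual information through the Kullback–Leibler and $\chi^2$ divergences, tunes the radius, and verifies positivity. Earlier packing arguments for QST appear in [3, 6, 10], and randomly rotated projections are familiar hard instances in that literature. Adaptive measurements are treated with truncated Gaussian priors in [2, 9].

A second route is the van Trees inequality [4], applied to QST by Gill and Massar [5] together with their bound on the Fisher information. Rotations of the support of the state are used asymptotically in [1], and non-asymptotically by Nayak and Zhou [12], who work in a chart with a smoothly truncated Gaussian prior. **Lemma 3.2 below is not new.** It is a bound of Gill–Massar type, and the same single-copy calculation appears in [12, Section 2.1.3]. The papers [2, 9, 12] also prove trace-norm results that we do not reprove.

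For the theorem of [11] alone, the shortest route we know from existing tools is van Trees with a product prior on a small cube, as used for Gaussian states in [13]. That route needs an information bound, the van Trees inequality, a prior vanishing on the boundary, the information of that prior, and a lower bound on the eigenvalues throughout the cube. We keep the first item and replace the other four by Lemma 3.1 and Cauchy–Schwarz.

The closest method is that of Wahl [15, 16] for principal subspaces. Corollary 2 of [16] uses the Haar prior and plane rotations, and has the same form as our inequality (7). It assumes that the statistical model is equivariant, and its proof reduces to equivariant estimators. A fixed complete design has finitely many outcomes and no such symmetry, so that result does not apply here. Our observation is that invariance of the prior alone suffices, and that it gives the inequality by a single differentiation. Integration by parts against Haar measure is itself classical; see [7, 8] for information inequalities on manifolds.

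## 3. Rotation Identity

### 3.1. Random Eigenbasis

Fix an integer $1\le s<q$. Draw $U=[u_1|\cdots|u_q]$ from the Haar measure on $O(q)$, and generate $Y$ from the state
$$
\rho_U:=\frac1s\sum_{a=1}^s u_au_a^\top\in\mathbb S_q .
$$
We use real $U$ even when $\mathbb F=\mathbb C$. Unconditional expectations are over both $U$ and $Y$. The index $a$ always ranges over $\{1,\dots,s\}$, and $b$ over $\{s+1,\dots,q\}$.

Let $R_{ab}(t)$ be the plane rotation for which $U\mapsto UR_{ab}(t)$ replaces the columns $(u_a,u_b)$ by
$$
(u_a\cos t+u_b\sin t,\ \ u_b\cos t-u_a\sin t).
$$
Write $\partial_{ab}f(U):=\frac{\mathrm d}{\mathrm dt}f(UR_{ab}(t))\big|_{t=0}$, so that $\partial_{ab}u_a=u_b$ and $\partial_{ab}u_b=-u_a$. The outcome probabilities, the likelihood and the **scores** are
$$
d_{ik}:=\frac1s\sum_a u_a^\top\Pi_{ik}u_a,\qquad L_y:=\prod_{i,j}d_{i\,y_{ij}},\qquad S_{ab}:=\frac{\partial_{ab}L_y}{L_y}\bigg|_{y=Y}.
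$$
The scores are well defined because $L_Y>0$ almost surely. Finally, we express the error of an estimator in the eigenbasis:
$$
\Delta:=U^\top(\hat\rho-\rho_U)U,\qquad \|\Delta\|_2=\|\hat\rho-\rho_U\|_2 .
$$

**Lemma 3.1 (Rotation Identity).** *For every estimator and all $a\le s<b$,*
$$
\mathbb E\big[\Delta_{bb}-\Delta_{aa}+S_{ab}\Delta_{ab}\big]=\frac1s. \tag{2}
$$

Thus an estimator either misjudges the eigenvalue gap $1/s$ between $u_a$ and $u_b$, or has an off-diagonal error correlated with the score.

### 3.2. Information Budget

The second alternative is costly when the scores are small. All $s(q-s)$ of them share one budget.

**Lemma 3.2 (Information Budget; cf. [5, 12]).** *For every design,*
$$
\sum_{a,b}\mathbb E[S_{ab}^2]\le\frac{4nr(q-s)}{s}.
$$

Summing (2) over all pairs now gives the basic estimate.

**Theorem 3.3 (Average Risk).** *For every design, every estimator and every $1\le s<q$,*
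$$
\mathbb E\|\hat\rho-\rho_U\|_2^2\ \ge\ \frac{s(q-s)}{qs^2+4nr}. \tag{3}
$$

With no data, the right-hand side equals $1/s-1/q$, which is exactly the error of the estimator $I_q/q$. For $s\le q/2$, it is of order $\min\{1/s,\ sq/(nr)\}$. Since $\rho_U$ has rank $s$, this bound persists when the rank is known.

**Example 3.4 (Real Qubit).** For $q=2$ and $s=1$, the state is the projection onto $(\cos\theta,\sin\theta)^\top$ with $\theta$ uniform. Lemma 3.1 then says that the derivative of a periodic function has mean zero, and the bound (3) equals $1/(2+4nr)$.

## 4. Quantum State Tomography

### 4.1. Minimax Lower Bound

Taking $s=\lfloor q/2\rfloor$ gives the main theorem.

**Theorem 4.1 (Lower Bound).** *For every design on $\mathbb F^q$ and every $r\ge1$,*
$$
\mathcal R\ \ge\ \frac{q^2}{q^3+18\,nr}. \tag{4}
$$
*In particular, let $c_0>0$ be arbitrary. If the design is complete and*
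$$
r\ \ge\ c_0\,q\operatorname{Tr}\big[(\mathfrak D^*\mathfrak D)^{-1}\big], \tag{5}
$$
*then*
$$
\mathcal R\ \ge\ C\,\frac{q^2}{nr},\qquad C=\frac1{18+2/c_0}.
$$

The second assertion is [11, Theorem 4.16], here for every value of $c_0$. For instance, $c_0=1$ gives $C=1/20$.

**Remark 4.2 (Sample Size).** Condition (5) forces $nr\ge c_0q^4/4$; see (8) below. By contrast, (4) gives $\mathcal R\ge q^2/(19nr)$ as soon as $nr\ge q^3$.

### 4.2. Measurement Design

The remaining statements are not needed for Theorem 4.1. The proof in [11], although not the statement, also tracks the average number of outcomes $\bar q:=\frac1n\sum_i q_i$. Changing one line of Lemma 3.2 recovers this dependence.

**Corollary 4.3 (Degenerate Spectra).** *Every design satisfies $\mathcal R\ge q^3/(q^4+32\,nr\bar q)$. If the design is complete and (5) holds, then*
$$
\mathcal R\ \ge\ \frac1{32+2/c_0}\cdot\frac{q^3}{nr\,\bar q}.
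$$

Two-outcome observables, such as tensorized Pauli matrices, therefore lose a factor of order $q$. In the other direction, more flexible single-copy measurements cannot beat (4). Recall that a finite Positive Operator-Valued Measure (POVM) is a finite family of n.n.d. matrices summing to $I_q$.

**Corollary 4.4 (Adaptive Measurements).** *Suppose that $N$ copies are measured one at a time, each by a finite POVM chosen as a function of the earlier outcomes. Then (3) and (4) hold with $N$ in place of $nr$.*

For completeness, we recall the known matching upper bound [11, 14]. A design is **$\alpha$-unitary** if $\mathfrak D^*\mathfrak D/n$ acts as multiplication by $\alpha$ on traceless matrices.

**Proposition 4.5 (Attainment).** *For an $\alpha$-unitary design with $m_{ik}\equiv1$, we have $\mathcal R\le(q+1)^2/(nr)$. Hence $\mathcal R\asymp q^2/(nr)$ whenever $nr\ge q^3$.*

## 5. Discussion

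The proof shows where the factor $q^2$ comes from. A subspace of dimension $q/2$ can be rotated in $q^2/4$ planes. Each rotation constrains a different off-diagonal entry of the error, while one shot supplies only a bounded amount of information to all of these rotations together. Since rotations preserve the spectrum, positivity never has to be checked. Since the group has no boundary, the prior never has to be cut off.

The constants have not been optimized. The argument concerns the expected squared Frobenius error, and Lemma 3.2 relies on the copies being measured separately.

## Appendix A: Proofs

### A.1. The Lower Bound

A non-negative differentiable function on $\mathbb R$ has derivative zero wherever it vanishes. Hence $\partial_{ab}L_y=0$ when $L_y=0$, and likewise for $d_{ik}$. Outcomes of probability zero may therefore be omitted from the sums below.

*Proof of Lemma 3.1.* Consider the polynomial in the entries of $U$ given by the finite sum
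$$
f(U):=\sum_y L_y\;u_a^\top\hat\rho(y)\,u_b .
$$
By invariance, $\int f(UR_{ab}(t))\,\mathrm dU$ does not depend on $t$. Since $O(q)$ is compact, we may differentiate under the integral, and the product rule gives
$$
0=\mathbb E\big[S_{ab}\,u_a^\top\hat\rho\,u_b+u_b^\top\hat\rho\,u_b-u_a^\top\hat\rho\,u_a\big].
$$
Now substitute $u_a^\top\hat\rho\,u_b=\Delta_{ab}$, $\ u_b^\top\hat\rho\,u_b=\Delta_{bb}$ and $u_a^\top\hat\rho\,u_a=\Delta_{aa}+1/s$. $\square$

*Proof of Lemma 3.2.* Given $U$, the score $S_{ab}=\sum_{i,j}\partial_{ab}d_{iY_{ij}}/d_{iY_{ij}}$ is a sum of independent terms. Each has mean $\sum_k\partial_{ab}d_{ik}=\partial_{ab}1=0$. Therefore
$$
\mathbb E[S_{ab}^2\mid U]=r\sum_{i,k}\frac{(\partial_{ab}d_{ik})^2}{d_{ik}},\qquad\text{where}\quad \partial_{ab}d_{ik}=\frac2s\operatorname{Re}\big(u_b^\top\Pi_{ik}u_a\big). \tag{6}
$$
The Cauchy–Schwarz inequality for the n.n.d. matrix $\Pi_{ik}$ gives
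$$
\sum_a(\partial_{ab}d_{ik})^2\le\frac4{s^2}\sum_a\big(u_a^\top\Pi_{ik}u_a\big)\big(u_b^\top\Pi_{ik}u_b\big)=\frac4s\,d_{ik}\;u_b^\top\Pi_{ik}u_b .
$$
Since $\sum_k u_b^\top\Pi_{ik}u_b=1$, we obtain $\sum_a\mathbb E[S_{ab}^2\mid U]\le4nr/s$ for each of the $q-s$ values of $b$. $\square$

*Proof of Theorem 3.3.* Summing (2) over the $s(q-s)$ pairs gives
$$
q-s=\mathbb E\Big[s\sum_b\Delta_{bb}-(q-s)\sum_a\Delta_{aa}+\sum_{a,b}S_{ab}\Delta_{ab}\Big].
$$
Each entry of $\Delta$ occurs at most once on the right. The squared coefficients of the diagonal entries add up to $s^2(q-s)+(q-s)^2s=qs(q-s)$. By the Cauchy–Schwarz inequality,
$$
(q-s)^2\le\mathbb E\|\Delta\|_2^2\cdot\Big(qs(q-s)+\sum_{a,b}\mathbb E[S_{ab}^2]\Big). \tag{7}
$$
By Lemma 3.2, the last factor is at most $(q-s)(qs^2+4nr)/s$, which proves (3). $\square$

*Proof of Theorem 4.1.* Take $s=\lfloor q/2\rfloor$. Then $1/3\le s/q\le1/2$, so $s\le q-s$ and $s(q-s)\ge2q^2/9$. The worst-case risk is at least the average risk, so (3) yields
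$$
\frac1{\mathcal R}\le\frac{qs}{q-s}+\frac{4nr}{s(q-s)}\le q+\frac{18\,nr}{q^2},
$$
which is (4).

For each $i$, the matrices $\Pi_{ik}/\sqrt{m_{ik}}$ are orthonormal. Thus (1) is a sum of $n$ orthogonal projections, and its eigenvalues are at most $n$. There are at least $q^2/2$ of them, so a complete design has $\operatorname{Tr}[(\mathfrak D^*\mathfrak D)^{-1}]\ge q^2/(2n)$. Condition (5) therefore implies $q^3\le2nr/c_0$. Inserting this into (4) completes the proof. $\square$

### A.2. Complements

*Proof of Corollary 4.3.* Since $\Pi_{ik}$ is a projection, Bessel's inequality gives
$$
\sum_b|u_b^\top\Pi_{ik}u_a|^2\le\|\Pi_{ik}u_a\|^2=u_a^\top\Pi_{ik}u_a .
$$
Hence $\sum_{a,b}(\partial_{ab}d_{ik})^2\le4d_{ik}/s$, and (6) yields $\sum_{a,b}\mathbb E[S_{ab}^2]\le4nr\bar q/s$. Take $s=\lfloor q/2\rfloor$ in (7). As $x(1-x)^2\ge1/8$ on $[1/3,1/2]$,
$$
\frac1{\mathcal R}\le\frac{qs}{q-s}+\frac{4nr\bar q}{s(q-s)^2}\le q+\frac{32\,nr\bar q}{q^3}.
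$$
This is the first assertion.

The $i$-th projection in (1) has rank $q_i$, so $\operatorname{Tr}[\mathfrak D^*\mathfrak D]=n\bar q$. The inequality between arithmetic and harmonic means gives $\operatorname{Tr}[(\mathfrak D^*\mathfrak D)^{-1}]\ge q^4/(4n\bar q)$. Thus (5) implies
$$
nr\bar q\ \ge\ c_0\,q^5/4. \tag{8}
$$
Since $q\ge2$, we get $q^4\le2nr\bar q/c_0$, which proves the second assertion. Since $\bar q\le q$, (8) also proves the claim in Remark 4.2. $\square$

*Proof of Corollary 4.4.* There are finitely many transcripts $y$. Each has likelihood $L_y=\prod_{j=1}^N\operatorname{Tr}[\rho_U E_j(y)]$, where the POVM element $E_j(y)$ depends only on $y_1,\dots,y_j$. This is a non-negative polynomial in $U$, so the proof of Lemma 3.1 is unchanged.

The score is a sum of $N$ terms, each of mean zero given $U$ and the earlier outcomes, so their second moments add. The estimate following (6) uses only that the measurement matrices are n.n.d. and sum to $I_q$. Applying it conditionally on the earlier outcomes proves Lemma 3.2 with $N$ in place of $nr$. Then (3) and (4) follow as before. $\square$

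*Proof of Proposition 4.5.* The superoperator $\mathfrak D^*\mathfrak D/n$ fixes $I_q$ and has trace $q$. The traceless subspace has dimension at most $q^2-1$, so $\alpha\ge(q-1)/(q^2-1)=1/(q+1)$. Consider the least-squares estimator
$$
\hat\rho=\frac{I_q}q+\frac1{\alpha nr}\sum_{i,j}\Big(\Pi_{iY_{ij}}-\frac{I_q}q\Big).
$$
By (1), the sum has mean $r\,\mathfrak D^*\mathfrak D[\rho-I_q/q]=\alpha nr\,(\rho-I_q/q)$, so $\hat\rho$ is unbiased. The $nr$ summands are independent and have Frobenius norm at most $1$. The mean-square error is therefore at most $1/(\alpha^2nr)\le(q+1)^2/(nr)$. The matching lower bound for $nr\ge q^3$ is (4). $\square$
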